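\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hphantom{.}\hfill$\Box$\medbreak}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\om}{\omega}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\intK}{\operatorname{int}(K)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Squares in $T$-Algebras, $P$ Properties and\\[1mm]
Optimal Long-Step Barriers for Homogeneous Cones}

\vskip4mm
(Claude. Autonomous unpublished manuscript)
\end{center}

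\begin{abstract}
Kong, Tun\c{c}el and Xiu asked whether every homogeneous cone $K$ has an inner product for which the square of each Hermitian element of its $T$-algebra lies in $K+K^*$. They hoped to deduce that their $P$ property implies their $P_0$ property. We show that the answer is yes, and we determine all weighted trace inner products that work, squares being taken in the correspondingly weighted product. The usual trace works in rank at most four and can fail in every higher rank. On every homogeneous cone, $P$ implies $P_0$ for a suitable regularizing map.

The invariants in this classification also settle a problem on interior-point methods. For every homogeneous cone and every $\gamma\ge1$, we find the exact least parameter of a logarithmically homogeneous self-concordant barrier whose Hessian grows by a factor of at most $\gamma$ along directions in $K$. This parameter equals the rank $r$ for large $\gamma$. For $\gamma=1$, the case of negative curvature, it equals the least degree of a hyperbolic polynomial defining $K$. For each fixed $\gamma$, its maximum over cones of rank $r$ is exponential in $r$.
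\end{abstract}

\section{Introduction}

Let $K$ be a closed, pointed, convex cone with nonempty interior in a finite-dimensional inner product space $\HH$, and let $K^*$ be its dual. We assume that $K$ is \emph{homogeneous}: its linear automorphisms act transitively on $\intK$. Given a continuous map $F:\HH\to\HH$ and $q\in\HH$, the \emph{homogeneous cone complementarity problem} asks for $x$ with
\[
x\in K,\qquad F(x)+q\in K^*,\qquad \ip{x}{F(x)+q}=0.
\]
Kong, Tun\c{c}el and Xiu \cite{KTX} defined $P$ and $P_0$ properties for this problem by means of Vinberg's $T$-algebras \cite{Vin}. Over a symmetric cone, the corresponding Jordan $P$ property survives the regularization $F+\varepsilon I$, because squares belong to the cone. In a $T$-algebra a square need not belong to $K$, and the position of $K^*$ depends on the inner product. This led them to ask \cite[Remark 2.2]{KTX} whether the inner product can always be chosen so that
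\begin{equation}\label{question}
z^2\in K+K^*\qquad\mbox{for all }z\in\HH .
\end{equation}
They left the implication $P\Rightarrow P_0$ open as well \cite[Remark 3.4]{KTX}.

The question is also one about barrier functions. The trace inner product is the second derivative of a barrier for $K$, and $z^2$ represents its third derivative. The stronger inclusion $z^2\in K^*$ says that this barrier has \emph{negative curvature}. This is the case $\gamma=1$ of the inequality
\begin{equation}\label{long}
D^2f(x+u)\preceq\gamma\,D^2f(x)\qquad\mbox{for all }x\in\intK,\ u\in K,
\end{equation}
which controls the Hessian along steps that go almost to the boundary. Self-scaled barriers \cite{NTo} and hyperbolic barriers \cite{Gu} have negative curvature. It is the structural hypothesis in the superlinear convergence results of Nesterov and Tun\c{c}el \cite{NT}, and in the primal-dual complexity bounds of Dahl, Tun\c{c}el and Vandenberghe \cite{DTV}.

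For a homogeneous cone of rank $r$, G\"uler and Tun\c{c}el \cite{GT} proved that the least barrier parameter is $r$ when (\ref{long}) is not required. G\"uler \cite{Gu} showed that $K$ also has a hyperbolic barrier. The least degree of a hyperbolic polynomial for $K$ can exceed $r$ and is at most $2^{r-1}$, as shown by Gouveia, Ito and Louren\c{c}o \cite{GIL1}. The relevant polynomials were described by Ishi \cite{Is01} and Nakashima \cite{Na14}, and the value $2^{r-1}$ occurs \cite{Na24}. These results do not say whether a barrier that is not the logarithm of a polynomial can satisfy (\ref{long}) with a small parameter.

We treat (\ref{question}) and (\ref{long}) together. One can force (\ref{question}) by adding a large multiple of $\Tr(x)\Tr(y)$ to the inner product, but this destroys the trace identities on which \cite{KTX} rests. They are kept if we give the diagonal entries positive weights $\om_1,\dots,\om_r$ in the trace and rescale the product to match. In Definition \ref{def-lambda} we attach to each index $k$ two piecewise linear functions: $\lambda_k(\om)$, which depends on the earlier weights, and $\lambda_k^*(\om)$, which depends on the later ones. Our results are as follows.
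\begin{itemize}
\item For the weighted trace and product, (\ref{question}) holds if and only if $\om_k\ge\min\{\lambda_k(\om),\lambda_k^*(\om)\}$ for every $k$ (Theorem \ref{two-sided}). Such weights always exist, but on some cones they must differ by factors exponential in $r$.
\item In the weighted algebra, the same condition is necessary and sufficient for $P\Rightarrow P_0$ with the identity as regularizing map. In the original algebra, $P\Rightarrow P_0$ always holds for a suitable regularizing map of the kind allowed in \cite{KTX} (Theorem \ref{PP0}).
\item Among all logarithmically homogeneous self-concordant barriers for $K$ that satisfy (\ref{long}), the least parameter is
\[
\om_1+\cdots+\om_r,\qquad\mbox{where}\quad \om_k=\max\{1,\lambda_k(\om)/\gamma\}\quad(k=1,\dots,r)
\]
(Theorem \ref{main}). For large $\gamma$ this is the theorem of \cite{GT}. For $\gamma=1$ it shows that no barrier with negative curvature improves on the best hyperbolic barrier.
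\end{itemize}

Section 2 introduces the weights and proves our main tool, a monotonicity law for the signs of pivots in a $T$-algebra. Section 3 deals with squares and $P$ properties, and Section 4 with barriers. Section 5 contains final remarks.

\section{Preliminaries}

\subsection{Homogeneous cones and $T$-algebras}

\begin{Definition}
A \emph{$T$-algebra} of rank $r$ is a finite-dimensional real algebra $\A=\bigoplus_{i,j=1}^r\A_{ij}$, not necessarily associative, with a linear involution $*$ and the following properties.

(a) $\A_{ij}\A_{jl}\subseteq\A_{il}$, $\A_{ij}\A_{kl}=0$ for $j\ne k$, $\A_{ij}^*=\A_{ji}$, and $(ab)^*=b^*a^*$.

(b) $\A_{ii}=\R e_i$ with $e_i\neq0$, and $e=\sum_ie_i$ is the unit. We write $a_{ii}=a_ie_i$ and $\Tr a=\sum_ia_i$.

(c) $\Tr(ab)=\Tr(ba)$, $\Tr((ab)c)=\Tr(a(bc))$, and $\Tr(a^*a)>0$ for $a\ne0$.

(d) $t(uv)=(tu)v$ and $t(uu^*)=(tu)u^*$ for all $t,u,v$ in $\T:=\bigoplus_{i\le j}\A_{ij}$.
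\end{Definition}

The inner product $\ip ab=\Tr(a^*b)$ satisfies
\begin{equation}\label{adj}
\ip{ab}{c}=\ip{a}{cb^*}=\ip{b}{a^*c},\qquad \ip{a^*}{b^*}=\ip ab .
\end{equation}
Let $\HH=\{z\in\A:z=z^*\}$, and let $\T_{++}$ be the group of elements of $\T$ with positive diagonal. We call $ae_k$ the $k$th column and $e_ka$ the $k$th row of $a$. For $S\subseteq\{1,\dots,r\}$, put $e_S=\sum_{i\in S}e_i$ and denote the complement by $S^c$.

We use the following known facts. For the first sentence and parts (i) and (ii), see \cite{Vin,Chua09} or the summary in \cite[Section 2.1]{GIL2}. For (iii), see \cite{Is00} or \cite[Section 3.1]{GIL2}.

\begin{Theorem}\label{known}
Up to linear isomorphism, the homogeneous cones are the cones $K=\{tt^*:t\in\T\}\subseteq\HH$ of $T$-algebras. Moreover:

(i) $K^*=\{t^*t:t\in\T\}$. Reversing the order of the indices gives a $T$-algebra whose cone is $K^*$.

(ii) For $g\in\T$ there is a linear map $Q_g$ on $\HH$, polynomial in $g$, such that $Q_g(tt^*)=(gt)(gt)^*$ for all $t\in\T$. Its adjoint sends $t^*t$ to $(tg)^*(tg)$. We have $Q_gQ_h=Q_{gh}$, and $\T_{++}$ acts simply transitively on $\intK$.

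(iii) Every $x\in K$ has the form $Q_ge_S$ with $g\in\T_{++}$.
\end{Theorem}

We write $x\le y$ for $y-x\in K$. The maps $Q_g$ preserve this order, and $Q_{e_M}$ sets to zero all rows and columns outside $M$.

\medskip\noindent\textbf{Remark 2.1} Suppose in (iii) that $x_i=0$ for $i\notin M$. Since $x_i=\|e_ige_S\|^2$, the rows of $ge_S$ outside $M$ vanish. Hence $S\subseteq M$. After replacing $g$ by $ge_S+e_{S^c}$, we may assume that $g$ commutes with $e_M$.

\medskip
If $a\in\T e_k$ and $b\in e_k\T$, then $bb^*=\|b\|^2e_k$ and $a^*a=\|a\|^2e_k$. So (ii) gives
\begin{equation}\label{comp}
(ab)(ab)^*=\|b\|^2aa^*,\qquad (ab)^*(ab)=\|a\|^2b^*b.
\end{equation}

For $\om\in\R^r$ write $\om(S)=\sum_{i\in S}\om_i$. The next definition gives the invariants that govern all our results.

\begin{Definition}\label{def-lambda}
Let $\cS_k$ be the family of sets $S$ such that $e_S=aa^*$ for some $a\in\bigoplus_{i<k}\A_{ik}$. Let $\cS_k^*$ be the family of sets $S$ such that $e_S=b^*b$ for some $b\in\bigoplus_{j>k}\A_{kj}$. For $\om\in\R^r_{++}$ put
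\[
\lambda_k(\om)=\max_{S\in\cS_k}\om(S),\qquad
\lambda_k^*(\om)=\max_{S\in\cS_k^*}\om(S),\qquad
\widetilde\om_k=\max\{\om_k,\lambda_k(\om)\}.
\]
We call $\om$ \emph{dominant} if $\om_k\ge\lambda_k(\om)$ for all $k$, and \emph{balanced} if $\om_k\ge\min\{\lambda_k(\om),\lambda_k^*(\om)\}$ for all $k$.
\end{Definition}

Both families contain the empty set. If $i\in S\in\cS_k$, then $i<k$ and $\A_{ik}\neq0$. In particular $\lambda_k(\om)$ depends only on $\om_1,\dots,\om_{k-1}$ and is at most their sum. Thus $(1,1,2,4,\dots,2^{r-2})$ is dominant in every $T$-algebra.

\medskip\noindent\textbf{Example 2.1} Take a directed graph on $\{1,\dots,r\}$ in which every arc $i\to j$ has $i<j$. Consider walks that may use arcs in either direction but never retrace the arc just used. They form an orthonormal basis of an associative algebra. Its product $a\cdot b$ is concatenation followed by cancellation, and is zero if the endpoints do not match. Its involution is reversal, and its trace is the sum of the coefficients of the trivial walks $e_i$.

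Let $\A$ be the span of the directed paths and their reversals, graded by their endpoints. Let $\pi$ be the orthogonal projection onto $\A$, and put $ab=\pi(a\cdot b)$. Axioms (a) and (b) are clear. Axiom (c) holds because $\Tr(\pi(y)\cdot c)=\Tr(y\cdot c)$ for $c\in\A$. The first half of (d) holds because directed paths concatenate to directed paths. For the second half, let $p,q,q'$ be directed paths. If $q\cdot q'^*\notin\A$, this walk begins with a forward arc and ends with a backward arc. The same is then true of $p\cdot q\cdot q'^*$, unless it is zero. Hence $\pi(p\cdot\pi(q\cdot q'^*))=\pi(p\cdot q\cdot q'^*)$ in all cases, and $\A$ is a $T$-algebra.

Taking $a$ to be the sum of the arcs into $k$ shows that the set of in-neighbours of $k$ lies in $\cS_k$. Likewise, the set of out-neighbours lies in $\cS_k^*$. Denote by $K_r$ the cone obtained when all arcs $i\to j$ with $i<j$ are present. It has dimension $2^r-1$, and
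\begin{equation}\label{free}
\lambda_k(\om)=\sum_{i<k}\om_i,\qquad\lambda_k^*(\om)=\sum_{j>k}\om_j .
\end{equation}

\subsection{Weighted traces}

Fix $\om\in\R^r_{++}$. For indices, let $\wedge$ and $\vee$ denote minimum and maximum. Define a trace, a product and a linear map by
\[
\Tr_\om a=\sum_i\om_ia_i,\qquad
a_{ij}\circ b_{jl}=\frac{\om_{i\wedge j\wedge l}}{\om_{i\wedge l}}\,a_{ij}b_{jl},\qquad
(B_\om a)_{ij}=\om_{i\wedge j}\,a_{ij}.
\]
Then $\ip ab_\om:=\Tr_\om(a^*\circ b)=\ip{a}{B_\om b}$, and
\begin{equation}\label{tri}
\Tr_\om((a\circ b)\circ c)=\sum_{i,j,l}\om_{i\wedge j\wedge l}\Tr((a_{ij}b_{jl})c_{li}).
\end{equation}
Hence axiom (c) and the identities (\ref{adj}) hold for $\circ$, $\Tr_\om$ and $\ip\cdot\cdot_\om$. Also, $a\circ b=ab$ whenever $a\in\T$ or $b\in\T^*$. So axiom (d) holds for $\circ$, and the cone $K$ is unchanged. With $\delta=\sum_i\sqrt{\om_i}\,e_i$ we have
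\begin{equation}\label{dualsq}
B_\om(t^*\circ t)=(\delta t)^*(\delta t)\qquad(t\in\T).
\end{equation}
The dual of $K$ for the weighted inner product is therefore
\[
K_\om^*=B_\om^{-1}K^*=\{t^*\circ t:t\in\T\}.
\]
The setting of \cite{KTX} is $\om=(1,\dots,1)$.

\medskip\noindent\textbf{Remark 2.2} (Duality) The algebra with reversed indices has a weighted product $\circ'$, defined with $\vee$ in place of $\wedge$. Put $\phi_{ij}=(\om_{i\wedge j}/\om_{i\vee j})^{1/2}$. Then $\phi_{ij}\phi_{jl}\phi_{il}=\om_{i\wedge j\wedge l}/\om_{i\vee j\vee l}$. It follows that $a_{ij}\mapsto\phi_{ij}a_{ij}$ is an isomorphism from $(\A,\circ)$ to $(\A,\circ')$ preserving $*$ and $\Tr_\om$. It sends $K_\om^*$ to the cone of the reversed algebra, and $K$ to the weighted dual of that cone. Thus statements about the weighted algebra remain true when we interchange $K$ with $K_\om^*$ and $\lambda_k$ with $\lambda_k^*$.

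\medskip
Define a function on $\intK$ by
\[
f_\om(tt^*)=-\sum_{i=1}^r\om_i\log t_i^2\qquad(t\in\T_{++}).
\]
For $g\in\T_{++}$, the function $f_\om(Q_gx)-f_\om(x)$ is constant. For $a\in\T$ put $X_az=az+za^*$. By axiom (d), $X_a$ is the derivative of $Q_{e+\varepsilon a}$ at $\varepsilon=0$.

\begin{Proposition}\label{deriv}
Let $z,w\in\HH$, and write $w=a+a^*$ with $a\in\T$. Then
\[
Df_\om(e)[w]=-\Tr_\om w,\qquad D^2f_\om(e)[z,w]=\ip zw_\om,
\]
\begin{equation}\label{third}
-\tfrac12D^3f_\om(e)[z,z,w]=\ip{X_az}{z}_\om=\ip{z\circ z}{w}_\om .
\end{equation}
\end{Proposition}
\proof Let $g=e+\varepsilon a$. Differentiating $f_\om(gg^*)$ at $\varepsilon=0$ gives the first formula. For $m\ge1$, the quantity $D^mf_\om(Q_ge)[Q_gz,\dots,Q_gz]$ does not depend on $g$. Differentiating it gives
\[
D^{m+1}f_\om(e)[w,z,\dots,z]=-m\,D^mf_\om(e)[X_az,z,\dots,z].
\]
Now take $m=1,2$, and use $X_az=a\circ z+z\circ a^*$ together with axiom (c) for $\circ$. \qed

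\subsection{Pivots and inertia}

Write $z\in\HH$ as $z=z'+a+a^*+z_re_r$, where $a\in\bigoplus_{i<r}\A_{ir}$ and $z'$ involves only indices smaller than $r$. The \emph{pivots} of $z$ are defined recursively by
\begin{equation}\label{pivot}
p_r(z)=z_r,\qquad p_i(z)=p_i(z'-aa^*/z_r)\quad(i<r).
\end{equation}
They are rational functions, homogeneous of degree one, and $p_i(tt^*)=t_i^2$ for $t\in\T_{++}$. Hence $f_\om=-\sum_i\om_i\log p_i$, and $p_i(Q_gz)=g_i^2p_i(z)$ as rational functions for $g\in\T_{++}$.

Call $z$ \emph{regular} if all the pivots met in (\ref{pivot}) are nonzero, and in that case put
\[
N(z)=\{i:p_i(z)>0\}.
\]
We have $z=Q_{e+a/z_r}(z'-aa^*/z_r+z_re_r)$. By induction and a diagonal scaling, every regular $z$ has the form
\begin{equation}\label{normal}
z=Q_h\big(e_{N(z)}-e_{N(z)^c}\big),\qquad h\in\T_{++}.
\end{equation}

For real symmetric matrices, the number of positive pivots is monotone in the semidefinite order. The following lemma replaces this fact. A positive pivot at $k$ may account for a whole set in $\cS_k$, but for nothing more.

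\begin{Lemma}\label{inertia}
If $y,z$ are regular and $y\le z$, then $\om(N(y))\le\widetilde\om(N(z))$.
\end{Lemma}
\proof We first prove the following claim by induction on $|N|$:
\begin{center}
if $t\in\T e_N$ and $tt^*\ge\varepsilon e_M$ for some $\varepsilon>0$, then $\om(M)\le\widetilde\om(N)$.
\end{center}
If $N$ is empty, so is $M$. Otherwise choose $k\in N$. After applying $Q_{e_M}$, we may assume $t=e_Mt$. Let $c=te_k$. By Remark 2.1, $cc^*=Q_ge_S$, where $S\subseteq M$ and $g\in\T_{++}$ commutes with $e_M$. Since $Q_g^{-1}e\in\intK$, the element $Q_g^{-1}e_M=Q_{e_M}Q_g^{-1}e$ is at least a positive multiple of $e_M$. We may therefore replace $t$ by $g^{-1}t$, decrease $\varepsilon$, and assume $cc^*=e_S$.

If $c_k=0$, then $S\in\cS_k$. If $c_k\ne0$, then $c_kc_{ik}=(cc^*)_{ik}=0$ for $i<k$, so $S=\{k\}$. In either case $\om(S)\le\widetilde\om_k$. The rows of $c$ outside $S$ vanish. Hence $t'=e_{M\setminus S}t$ belongs to $\T e_{N\setminus\{k\}}$, and $t't'^*\ge\varepsilon e_{M\setminus S}$. The induction hypothesis gives $\om(M\setminus S)\le\widetilde\om(N\setminus\{k\})$, and the claim follows.

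Now let $M=N(y)$ and $N=N(z)$. By (\ref{normal}), there are $g,h\in\T_{++}$ with
\[
Q_g(e_M-e_{M^c})=y\le z=Q_h(e_N-e_{N^c})\le Q_he_N.
\]
Applying $Q_{e_M}Q_g^{-1}$ gives $e_M\le tt^*$ for $t=e_Mg^{-1}he_N$. The claim completes the proof. \qed

The Hessian of $f_\om$ can be recovered from the signs of pivots. The argument is the finite-dimensional form of Krein's spectral shift formula.

\begin{Lemma}\label{shift}
Let $x\in\intK$ and $z\in\HH$. Then $\pm z-sx$ is regular for all but finitely many $s$, and
\begin{equation}\label{integral}
D^2f_\om(x)[z,z]=\int_0^\infty2s\,\big\{\om(N(z-sx))+\om(N(-z-sx))\big\}\,ds .
\end{equation}
\end{Lemma}
\proof The pivots of $\pm z-sx$ are rational in $s$ and are negative for large $s$. This proves the first assertion. By invariance under $\T_{++}$, it suffices to prove (\ref{integral}) for $x=e$.

Define a self-adjoint operator $M_i(z)$ on $e_i\T$ by $\ip{M_i(z)b}{b'}=\ip{bz}{b'}$. Let $M_i'(z)$ be its compression to the hyperplane $\bigoplus_{j>i}\A_{ij}$. We have $M_i(e)=I$, and axiom (d) gives
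\begin{equation}\label{gram}
\ip{M_i(tt^*)b}{b'}=\ip{bt}{b't}\qquad(t\in\T).
\end{equation}
The map $b\mapsto bt$ preserves $e_i\T$ and the hyperplane, and acts on the quotient as multiplication by $t_i$. Hence $p_i=\det M_i/\det M_i'$ on $\intK$, and so as rational functions.

Let $\alpha_l$ and $\beta_l$ be the eigenvalues of $M_i(z)$ and $M_i'(z)$. Then
\begin{equation}\label{roots}
p_i(z-se)=\frac{\prod_l(\alpha_l-s)}{\prod_l(\beta_l-s)},\qquad
-D^2(\log p_i)(e)[z,z]=\sum_l\alpha_l^2-\sum_l\beta_l^2 .
\end{equation}
By Cauchy interlacing, $n(s)=\#\{l:\alpha_l>s\}-\#\{l:\beta_l>s\}$ is $0$ or $1$. Apart from finitely many $s$, it equals $1$ exactly when $p_i(z-se)>0$. Moreover,
\[
\int_0^\infty2s\,n(s)\,ds=\sum_{\alpha_l>0}\alpha_l^2-\sum_{\beta_l>0}\beta_l^2 .
\]
Add the same identity for $-z$, multiply by $\om_i$, and sum over $i$. \qed

\begin{Theorem}\label{constant}
For every $\om\in\R^r_{++}$, the least $\gamma$ for which $f_\om$ satisfies (\ref{long}) is $\max_k\widetilde\om_k/\om_k$.
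\end{Theorem}
\proof Let $x\in\intK$ and $u\in K$. For $s>0$ we have $\pm z-s(x+u)\le\pm z-sx$. Lemmas \ref{inertia} and \ref{shift} give
\[
D^2f_\om(x+u)[z,z]\le D^2f_{\widetilde\om}(x)[z,z]\le\Big(\max_k\frac{\widetilde\om_k}{\om_k}\Big)D^2f_\om(x)[z,z].
\]

Conversely, suppose that $f_\om$ satisfies (\ref{long}). Taking $u=0$ shows that $\gamma\ge1$. Let $S\in\cS_k$, with $e_S=aa^*$ as in Definition \ref{def-lambda}. For $\varepsilon>0$ put $g=a+\varepsilon e$, $x=Q_ge$ and $z=Q_ge_k$. By invariance, $D^2f_\om(x)[z,z]=\om_k$. Both $x$ and $z$ tend to $e_S$ as $\varepsilon\to0$. For fixed $\rho>1$ and small $\varepsilon$, we therefore have $x\le\rho e$. So (\ref{long}) gives $\rho^{-2}\ip zz_\om\le\gamma\om_k$. Letting $\varepsilon\to0$ and then $\rho\to1$, we obtain $\om(S)\le\gamma\om_k$. \qed

\section{Squares and $P$ properties}

We first decide when all squares lie in the dual cone alone. A function $f$ on $\intK$ has \emph{negative curvature} if $D^3f(x)[z,z,u]\le0$ for all $x\in\intK$, $z\in\HH$ and $u\in K$. This is equivalent to (\ref{long}) with $\gamma=1$.

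\begin{Theorem}\label{one-sided}
For $\om\in\R^r_{++}$ the following statements are equivalent:
\begin{description}
\item[](a) $\om$ is dominant;
\item[](b) $f_\om$ has negative curvature;
\item[](c) $z\circ z\in K_\om^*$ for all $z\in\HH$;
\item[](d) $K\subseteq K_\om^*$;
\item[](e) $c\circ c^*\in K_\om^*$ for all $c\in\A$.
\end{description}
\end{Theorem}
\proof Theorem \ref{constant} gives $(a)\Leftrightarrow(b)$. Formula (\ref{third}) and invariance under $\T_{++}$ give $(b)\Leftrightarrow(c)$. Clearly $(e)\Rightarrow(c)$.

$(b)\Rightarrow(d)$. This is a general property of negative curvature \cite{NT}; we recall the reason. By Proposition \ref{deriv} and invariance, $-Df_\om(x)$ is nonnegative on $K$, and $-Df_\om(x)[x]=\sum_i\om_i$. Let $u,v\in K$, and choose $\kappa>0$ with $v\le\kappa e$. The function $\psi(s)=-Df_\om(e+su)[v]$ is convex on $[0,\infty)$. It is bounded above by $\kappa\sum_i\om_i$, because $v\le\kappa(e+su)$. Therefore $\ip uv_\om=-\psi'(0)\ge0$.

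$(d)\Rightarrow(e)$. Since $c\circ c^*=\sum_k(ce_k)\circ(ce_k)^*$, we may assume that $c=ce_k$. By continuity and scaling we may also assume $c_k=1$. Write $c=t+b^*$ with $t\in\T e_k$ and $b\in\bigoplus_{j>k}\A_{kj}$. As $b^2=0$, the elements $e+sb$ form a one-parameter group, so $Q_{e+b}=\exp X_b$. The adjoint of $X_b$ for $\ip\cdot\cdot_\om$ is $Y(y)=b^*\circ y+y\circ b$. Hence $\exp Y$ preserves $K_\om^*$. Since $Y(y)$ depends only on row and column $k$ of $y$, we find
\[
Y(t\circ t^*)=b^*\circ t^*+t\circ b,\qquad Y^2(t\circ t^*)=2\,b^*\circ b,\qquad Y^3(t\circ t^*)=0.
\]
Thus $c\circ c^*=(\exp Y)(t\circ t^*)$. This lies in $K_\om^*$ because $t\circ t^*\in K\subseteq K_\om^*$. \qed

\noindent\textbf{Remark 3.1} By invariance, (d) says that $-Df_\om$ reverses order. Kai \cite{Kai} characterized symmetric cones by a two-sided order-reversing property. That some weights satisfy (b) was already known from G\"uler's hyperbolic barrier \cite{Gu}, whose exponents are $(1,1,2,\dots,2^{r-2})$. It also follows from the semidefinite representation in \cite{Chua03}. Theorem \ref{one-sided} identifies all such weights.

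\medskip
We now come to the main result of this section.

\begin{Theorem}\label{two-sided}
For $\om\in\R^r_{++}$ the following statements are equivalent:
\begin{description}
\item[](a) $\om$ is balanced;
\item[](b) $z\circ z\in K+K_\om^*$ for all $z\in\HH$;
\item[](c) $K+K_\om^*$ is the set of all finite sums of elements $c\circ c^*$ with $c\in\A$.
\end{description}
\end{Theorem}
\proof The implication $(c)\Rightarrow(b)$ is clear.

$(a)\Rightarrow(c)$. Every element of $K$ or of $K_\om^*$ has the form $c\circ c^*$. So it suffices to prove that $c\circ c^*\in K\cup K_\om^*$ when $c=ce_k$ is a single column. By Remark 2.2 we may assume $\om_k\ge\lambda_k(\om)$.

Write $i\prec j$ if $i<j$ and $\A_{ij}\ne0$. By (\ref{comp}), this relation is transitive. Let $i\prec k$ and choose a unit vector $b\in\A_{ik}$. Then $b^*b=e_k$, so $\{k\}\in\cS_i^*$. Also, (\ref{comp}) shows that $\cS_i\subseteq\cS_k$, through the map $a\mapsto ab$. Therefore
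\[
\lambda_i(\om)\le\lambda_k(\om)\le\om_k\le\lambda_i^*(\om).
\]
Since $\om$ is balanced, we conclude that
\begin{equation}\label{down}
\om_i\ge\lambda_i(\om)\qquad\mbox{for all }i\in E:=\{k\}\cup\{i:i\prec k\}.
\end{equation}

Define $\om'$ recursively by $\om_i'=\om_i$ for $i\in E$ and $\om_i'=\max\{1,\lambda_i(\om')\}$ for $i\notin E$. For $i\in E$, every member of $\cS_i$ is contained in $E$. Thus $\om'$ is dominant by (\ref{down}). For $w\in K$, formula (\ref{tri}) gives
\[
\ip{c\circ c^*}{w}_\om=\sum_{i,j}\om_{i\wedge j\wedge k}\Tr\big((c_{ik}(c_{jk})^*)w_{ji}\big).
\]
In each nonzero term, $i\wedge j\wedge k\in E$. The sum is therefore unchanged when $\om$ is replaced by $\om'$. It is then nonnegative by Theorem \ref{one-sided}(e). Hence $c\circ c^*\in K_\om^*$.

$(b)\Rightarrow(a)$. Suppose $\om$ is not balanced. Then there are $k$, $S\in\cS_k$ and $R\in\cS_k^*$ with
\[
\alpha:=\om(S)/\om_k>1,\qquad\beta:=\om(R)/\om_k>1.
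\]
Choose $a\in\bigoplus_{i<k}\A_{ik}$ with $aa^*=e_S$. By rescaling the entries of a row that represents $R$, choose $b\in\bigoplus_{j>k}\A_{kj}$ with $b^*b=\sum_{j\in R}(\om_j/\om_k)e_j$. Then $\|b\|^2=\beta$. Put $m=ab$; its rows lie in $S$ and its columns in $R$. From (\ref{comp}) and (\ref{dualsq}),
\[
b^*\circ b=e_R,\qquad m\circ m^*=\beta e_S,\qquad m^*\circ m=\alpha e_R,\qquad\ip mm_\om=\alpha\beta\om_k.
\]

Let $\theta=\min\{\alpha,\beta\}^{-1/2}<1$ and
\[
w=\theta\beta e_S+\theta\alpha e_R-m-m^*.
\]
The elements $u=\theta\alpha e_R-m$ and $v=\theta\beta e_S-m$ lie in $\T$, and
\[
\theta\alpha\,w=u\circ u^*+\beta(\theta^2\alpha-1)e_S,\qquad
\theta\beta\,w=v^*\circ v+\alpha(\theta^2\beta-1)e_R.
\]
Since $\theta^2\alpha\ge1$ and $\theta^2\beta\ge1$, we have $w\in K\cap K_\om^*$. So $\ip\cdot w_\om$ is nonnegative on $K+K_\om^*$. But $z=a+a^*+b+b^*$ satisfies
\[
z\circ z=e_S+e_R+m+m^*+(\alpha+\beta)e_k,
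\]
and hence
\begin{equation}\label{witness}
\ip{z\circ z}{w}_\om=2\alpha\beta\om_k(\theta-1)<0.
\end{equation}
This contradicts (b). \qed

\begin{Corollary}\label{answer}
(i) Let $\om=(1,1,2,\dots,2^{r-2})$. For every homogeneous cone of rank $r$ and every $z\in\HH$, both $z\circ z$ and the unweighted square $z^2$ belong to $K_\om^*=K+K_\om^*$.

(ii) For the unweighted trace, (\ref{question}) holds if and only if there is no $k$ for which $\cS_k$ and $\cS_k^*$ both contain a set with at least two elements. In particular, it holds whenever $r\le4$, and it fails for $K_r$ whenever $r\ge5$.

(iii) Balanced weights for $K_r$ satisfy $\max_i\om_i\ge2^{\lceil r/2\rceil-2}\min_i\om_i$.
\end{Corollary}
\proof (i) These weights are dominant, so Theorem \ref{one-sided} applies. It remains to treat $z^2$. For $k<l$ put $b_{kl}=\sum_{j\ge l}z_{kj}\in\T$. Comparing entries gives
\[
B_\om(z^2-z\circ z)=\sum_{k<l}(\om_l-\om_{l-1})\,b_{kl}^*b_{kl}\in K^*.
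\]
Hence $z^2\in z\circ z+K_\om^*\subseteq K_\om^*$.

(ii) This is Theorem \ref{two-sided} for $\om=(1,\dots,1)$, together with (\ref{free}).

(iii) We may assume $r\ge3$. Let $k=\lceil r/2\rceil$. If $\om_k\ge\lambda_k(\om)$, then (\ref{down}) and (\ref{free}) give $\om_k\ge2^{k-2}\om_1$. Otherwise the dual argument gives $\om_k\ge2^{r-k-1}\om_r$, and $r-k-1\ge k-2$. \qed

We turn to complementarity problems. For $c\in\A$, let $\Lambda(c)$ be the Hermitian element that agrees with $c$ on and below the diagonal.

\begin{Definition}[\cite{KTX}]\label{defP}
A continuous map $F:\HH\to\HH$ has the \emph{$P$ property} if
\[
\Lambda\big((x-y)(F(x)-F(y))\big)\in-(K+K^*)\quad\Rightarrow\quad x=y.
\]
Let $B$ be a linear map with $\ip z{Bz}>0$ and $\ip{z(Bz)}{e_i}\ge0$ for all $z\ne0$ and all $i$. Then $F$ has the \emph{$P_0$ property with respect to $B$} if $F+\varepsilon B$ has the $P$ property for every $\varepsilon>0$.
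\end{Definition}

The \emph{$\om$-weighted} properties are obtained by using $\circ$ and $K_\om^*$ in this definition.

\begin{Theorem}\label{PP0}
Let $K$ be any homogeneous cone.

(i) If $\om$ is dominant, then $B_\om$ satisfies the conditions of Definition \ref{defP}, and the unweighted $P$ property implies the unweighted $P_0$ property with respect to $B_\om$.

(ii) The $\om$-weighted $P$ property implies the $\om$-weighted $P_0$ property with respect to $I$ if and only if $\om$ is balanced. If $\om$ is not balanced, some linear map with the $\om$-weighted $P$ property has the eigenvalue $-1$.
\end{Theorem}
\proof Let $z,u\in\HH$ and $w=a+a^*$ with $a\in\T$. By (\ref{adj}),
\begin{equation}\label{pair}
\ip{\Lambda(zu)}{w}=2\ip{zu}{a^*}=\ip{X_az}{u}.
\end{equation}
The weighted version of (\ref{pair}) holds for the same reason.

(i) The map $B_\om$ is positive definite, and $\ip{z(B_\om z)}{e_i}=\sum_j\om_{i\wedge j}\|z_{ij}\|^2\ge0$. For $w\in K$, formulas (\ref{pair}) and (\ref{third}) and Theorem \ref{one-sided} give
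\[
\ip{\Lambda(z(B_\om z))}{w}=\ip{z\circ z}{w}_\om\ge0.
\]
So $\Lambda(z(B_\om z))\in K^*$. Consequently $\Lambda(z(u+\varepsilon B_\om z))\in-(K+K^*)$ implies $\Lambda(zu)\in-(K+K^*)$. Apply this with $z=x-y$ and $u=F(x)-F(y)$.

(ii) If $\om$ is balanced, then $\Lambda(z\circ z)=z\circ z\in K+K_\om^*$, and the argument in (i) applies.

Otherwise (\ref{witness}) provides $z_0\in\HH$ and $w\in K\cap K_\om^*$ with $\ip{z_0\circ z_0}{w}_\om<0$. After adding a small multiple of $e$ to $w$, we may write $w=a+a^*$ with $a\in\T_{++}$. The $(i,j)$ entry of $X_az$ is $(a_i+a_j)z_{ij}$ plus terms involving entries of $z$ with a larger index sum. Hence $X_a$ is invertible.

Let $X_a^\dagger$ be its adjoint for $\ip\cdot\cdot_\om$. By (\ref{third}), $\ip{z_0}{-X_a^\dagger z_0}_\om>0$. So there is a map $G$, positive definite for $\ip\cdot\cdot_\om$, with $Gz_0=-X_a^\dagger z_0$. Put $L=(X_a^\dagger)^{-1}G$. For $z\ne0$,
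\[
\ip{\Lambda(z\circ Lz)}{w}_\om=\ip{X_az}{Lz}_\om=\ip z{Gz}_\om>0.
\]
Thus $\Lambda(z\circ Lz)\notin-(K+K_\om^*)$, and $L$ has the weighted $P$ property. Since $Lz_0=-z_0$, the map $L+I$ does not. \qed

\section{Long-step barriers}

A \emph{$\vartheta$-normal barrier} for $K$ is a convex $C^3$ function $f$ on $\intK$ that tends to $+\infty$ at the boundary and satisfies
\[
f(\tau x)=f(x)-\vartheta\log\tau\quad(\tau>0),\qquad|D^3f(x)[z,z,z]|\le2\|z\|_x^3,
\]
where $\|z\|_x^2=D^2f(x)[z,z]$. We need two standard facts about such barriers \cite{NN}; see also \cite[Section 1]{NT}:
\begin{equation}\label{standard}
\|z\|_x<1\ \Rightarrow\ x+z\in\intK,\qquad\qquad\|u\|_x\le-Df(x)[u]\quad(u\in K).
\end{equation}

\begin{Definition}
For $\gamma\ge1$, let $\vartheta_\gamma(K)$ be the infimum of those $\vartheta$ for which $K$ has a $\vartheta$-normal barrier satisfying (\ref{long}).
\end{Definition}

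If $z\le\sigma x$ with $0\le\sigma<1$, then $x-z\ge(1-\sigma)x$. So for a normal barrier, (\ref{long}) is equivalent to the long-step estimate
\[
D^2f(x-z)\preceq\frac{\gamma}{(1-\sigma)^2}\,D^2f(x)
\]
for all such $x$, $z$ and $\sigma$. Every $\vartheta$-normal barrier satisfies (\ref{long}) with $\gamma=4\vartheta^2$ \cite[Corollary 2]{NT}.

\subsection{The optimal parameter}

For unit weights the next lemma is due to G\"uler and Tun\c{c}el \cite{GT}. Weighted barriers appear in \cite{Chua09}. We include the usual induction for completeness.

\begin{Lemma}\label{sc}
If $\om_i\ge1$ for all $i$, then $f_\om$ is a normal barrier with parameter $\sum_i\om_i$.
\end{Lemma}
\proof Logarithmic homogeneity is clear, and convexity follows from Lemma \ref{shift}. If $tt^*$ tends to a boundary point, then $t$ stays bounded and $\min_it_i\to0$. Hence $f_\om\to+\infty$.

We prove self-concordance by induction on $r$, the case $r=1$ being clear. By invariance it suffices to work at $e$. In this proof a prime on an element of $\HH$ denotes deletion of the first row and column. We have $f_\om(x)=-\om_1\log p_1(x)+\hat f(x')$, where $\hat f$ is the corresponding function for the $T$-algebra $\bigoplus_{i,j\ge2}\A_{ij}$. By induction, $\hat f$ is a normal barrier.

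Let $\zeta=(D^2\hat f(e')[z',z'])^{1/2}$. By (\ref{standard}), $\zeta e'\pm z'\in K$. So (\ref{gram}) shows that $M_1'(z)=M_1'(z')$ has operator norm at most $\zeta$. Put $b=\sum_{j>1}z_{1j}$. From $p_1=\det M_1/\det M_1'$, the second and third derivatives of $-\log p_1$ at $e$ in the direction $z$ are
\[
z_1^2+2\|b\|^2\qquad\mbox{and}\qquad-2\big(z_1^3+3z_1\|b\|^2+3\ip{M_1'(z)b}{b}\big).
\]
Set $\xi=\sqrt{\om_1}\,|z_1|$, $\eta=\sqrt{\om_1}\,\|b\|$ and $W=\left(\begin{smallmatrix}\xi&\eta\\ \eta&\zeta\end{smallmatrix}\right)$. Then $D^2f_\om(e)[z,z]=\operatorname{tr}W^2$. Since $\om_1\ge1$,
\[
\tfrac12|D^3f_\om(e)[z,z,z]|\le\xi^3+3(\xi+\zeta)\eta^2+\zeta^3=\operatorname{tr}W^3\le(\operatorname{tr}W^2)^{3/2}.
\]
\qed

To pass from an arbitrary barrier to the functions $f_\om$, we use the standard device of averaging over an amenable group. The average need not obviously be self-concordant, but the inequalities we need are linear in $f$ and are preserved.

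\begin{Lemma}\label{average}
If a $\vartheta$-normal barrier $f$ for $K$ satisfies (\ref{long}), then so does some $f_\om$ with $\om_i\ge1$ for all $i$ and $\sum_i\om_i=\vartheta$.
\end{Lemma}
\proof For $g\in\T_{++}$ put $f^g(x)=f(Q_gx)-f(Q_ge)$. Each $f^g$ is a $\vartheta$-normal barrier that satisfies (\ref{long}) and vanishes at $e$. For any $\vartheta$-normal barrier, $-Df(x)[x]=\vartheta$. So if $x\pm z\in K$, then (\ref{standard}) gives
\[
|Df(x)[z]|\le\vartheta,\qquad\|z\|_x\le\tfrac12\big(\|x+z\|_x+\|x-z\|_x\big)\le\vartheta.
\]
Together with self-concordance, this bounds the functions $f^g$ and their first three derivatives on each compact subset of $\intK$, uniformly in $g$.

The group $\T_{++}$ is solvable, so it has a right-invariant mean $\mathfrak m$ \cite{Pat}. This is a positive linear functional on the bounded real functions on the group, with $\mathfrak m(1)=1$, that is invariant under right translations. Define $\bar f(x)=\mathfrak m(g\mapsto f^g(x))$. By the uniform bounds, we may apply $\mathfrak m$ to the Taylor expansions of $f^g$ and $Df^g$. This shows that $\bar f$ is $C^2$ and
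\[
D^2\bar f(x)[z,z]=\mathfrak m\big(g\mapsto D^2f^g(x)[z,z]\big).
\]
In particular, $\bar f$ satisfies (\ref{long}). Since $e-e_i\notin\intK$, (\ref{standard}) also gives $D^2\bar f(e)[e_i,e_i]\ge1$.

For $h\in\T_{++}$ we have $f^g(Q_hx)=f^{gh}(x)+f^g(Q_he)$. Averaging gives $\bar f(Q_hx)=\bar f(x)+\bar f(Q_he)$. Thus $\chi(h)=\bar f(hh^*)$ is a continuous homomorphism from $\T_{++}$ to $\R$. An element with unit diagonal has conjugates by diagonal elements that tend to $e$, so $\chi$ vanishes on it. Hence $\chi(h)=-\sum_i\om_i\log h_i^2$ for some $\om\in\R^r$. This means $\bar f=f_\om$. Finally, $\om_i=D^2\bar f(e)[e_i,e_i]\ge1$, and $\sum_i\om_i=\vartheta$ by logarithmic homogeneity. \qed

We can now prove our main result on barriers.

\begin{Theorem}\label{main}
Let $K$ be a homogeneous cone of rank $r$, and let $\gamma\ge1$. Define $\om^\gamma$ recursively by
\[
\om_k^\gamma=\max\Big\{1,\ \frac1\gamma\max_{S\in\cS_k}\sum_{i\in S}\om_i^\gamma\Big\},\qquad k=1,\dots,r.
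\]
Then $\vartheta_\gamma(K)=\om_1^\gamma+\cdots+\om_r^\gamma$, and the infimum is attained by $f_{\om^\gamma}$.
\end{Theorem}
\proof By Lemma \ref{sc} and Theorem \ref{constant}, $f_{\om^\gamma}$ is a normal barrier with the stated parameter, and it satisfies (\ref{long}).

Conversely, let $f$ be any $\vartheta$-normal barrier satisfying (\ref{long}), and take $\om$ from Lemma \ref{average}. By Theorem \ref{constant}, $\om_k\ge\max\{1,\lambda_k(\om)/\gamma\}$ for all $k$. The function $\lambda_k$ is nondecreasing and depends only on earlier weights. So induction gives $\om_k\ge\om_k^\gamma$ for all $k$, and $\vartheta\ge\sum_k\om_k^\gamma$. \qed

In particular, a barrier with the optimal parameter $r$ can satisfy (\ref{long}) exactly when $\gamma$ is at least the size of every set in every $\cS_k$.

\medskip\noindent\textbf{Example 4.1} In Example 2.1 take only the arcs $i\to r$ for $i<r$. The cone consists of the $x$ for which all the matrices $\left(\begin{smallmatrix}x_i&x_{ir}\\x_{ir}&x_r\end{smallmatrix}\right)$ are positive semidefinite. Theorem \ref{main} gives
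\[
\vartheta_\gamma(K)=r-1+\max\{1,(r-1)/\gamma\}.
\]
For $r=3$ this is Vinberg's five-dimensional cone. The parameter falls from $4$ to $3$ as $\gamma$ increases from $1$ to $2$.

\subsection{Hyperbolic degree and the worst case}

A homogeneous polynomial $\varphi$ is \emph{hyperbolic} in the direction $e$ if $\varphi(e)>0$ and $s\mapsto\varphi(z-se)$ has only real roots for every $z$. It \emph{defines} $K$ if $\intK$ is the connected component of $\{\varphi\ne0\}$ that contains $e$. In that case $-\log\varphi$ is a $(\deg\varphi)$-normal barrier with negative curvature \cite{Gu}.

\begin{Corollary}\label{degree}
For a homogeneous cone $K$, the least parameter of a normal barrier with negative curvature equals the least degree of a hyperbolic polynomial defining $K$.
\end{Corollary}
\proof By the result of \cite{Gu} just quoted, that degree is at least $\vartheta_1(K)$. The weights $\om^1$ are dominant positive integers. It therefore suffices to show that, for such weights $\om$, the function $\varphi=\prod_ip_i^{\om_i}$ is a hyperbolic polynomial defining $K$. Polynomials of this form are described in \cite{Is01,Na14}; we give a direct argument.

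We use induction on $r$, the case $r=1$ being clear. In the notation of (\ref{pivot}),
\[
\varphi(z)=z_r^{\om_r}\,\hat\varphi(z'-aa^*/z_r),
\]
where $\hat\varphi=\prod_{i<r}p_i^{\om_i}$ is a polynomial by induction. By Remark 2.1, $aa^*=Q_ge_S$ with $r\notin S$ and $g$ commuting with $e_r$. Then $(g^{-1}a)(g^{-1}a)^*=e_S$, so $S\in\cS_r$. For $\tau>0$ put $h=g(\tau^{1/2}e_S+e_{S^c})$. We have
\[
\hat\varphi(z'+\tau aa^*)=\tau^{\om(S)}\Big(\prod_{i<r}g_i^{2\om_i}\Big)\,\hat\varphi(Q_h^{-1}z'+e_S),
\]
and the last factor stays bounded as $\tau\to\infty$. So for all $z'$ and $a$, the left side has degree at most $\om(S)\le\om_r$ in $\tau$. It follows that $\varphi$ is a polynomial, of degree $\sum_i\om_i$.

By (\ref{roots}), the roots of $\varphi(z-se)$ are real. Finally, $\varphi=\exp(-f_\om)$ is positive on $\intK$ and tends to zero at the boundary. Hence $\varphi$ defines $K$. \qed

Allowing a constant factor in the Hessian estimate does not remove the exponential cost.

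\begin{Corollary}\label{worst}
Let $\gamma\ge1$ and $m=\min\{r,\lceil\gamma\rceil\}$. Every homogeneous cone $K$ of rank $r$ satisfies
\[
\vartheta_\gamma(K)\le m\Big(1+\frac1\gamma\Big)^{r-m},
\]
with equality for $K=K_r$. In particular, every $\vartheta$-normal barrier for $K_r$ that satisfies (\ref{long}) has
\[
\gamma\,(1+\log_2\vartheta)\ge r-1 .
\]
\end{Corollary}
\proof Let $s_k=\om_1^\gamma+\cdots+\om_k^\gamma$ and $s_0=0$. Then $s_k\le s_{k-1}+\max\{1,s_{k-1}/\gamma\}$, with equality for $K_r$ by (\ref{free}). The right side is increasing in $s_{k-1}$. When equality holds, $s_k=k$ for $k\le m$, and $s_k=(1+1/\gamma)s_{k-1}$ afterwards. This proves the first assertion. Since $(1+1/\gamma)^\gamma\ge2$ and $m\le\gamma+1$, it gives $\gamma\log_2\vartheta\ge r-\gamma-1$. \qed

\section{Final Remarks}

The finite families $\cS_k$ and $\cS_k^*$ determine which weighted traces put all squares in $K+K^*$, and for which of them $P$ implies $P_0$ with respect to the identity. The families $\cS_k$ also determine the best barrier parameter for every long-step constant $\gamma$.

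Our classification of inner products covers weighted traces only, whereas Theorem \ref{main} covers all normal barriers on $K$. That theorem does not cover barriers on a larger cone that projects onto $K$. It would be interesting to know whether $K_r$ is a linear image of a cone that has a barrier with negative curvature and parameter polynomial in $r$. We have also not addressed the implications between the trace-$P$, order-$P$ and $P$ properties raised in \cite[Remark 3.5]{KTX}.

\end{document}
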